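# On near-optimal recovery of signals from indirect observations with randomly located outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of a linear image $Bx_*$ of a signal from an ellitope, given the observation $\omega=Ax_*+N\nu_*+\xi$. Here $\xi$ is random noise, and $\nu_*\in\mathbf R^n$ is a sparse nuisance with random support and adversarial values. Nothing is assumed about $A$, $B$ and $N$. For every fixed $\gamma>0$ we build, in polynomial time, an estimate which withstands $n^{1-\gamma}$ nonzero nuisance entries and comes with a computable risk bound. This bound is within a polylogarithmic factor of the minimax risk of an oracle which faces a random 1% of the nuisance entries, together with a perturbation below the noise level, and is told where these entries are. For outliers ($N=I$) in Gaussian noise, our risk is therefore at most a polylogarithmic multiple of the minimax risk under 1% contamination. In particular, every real code in general position with rate bounded away from one, however ill-conditioned, can be decoded efficiently from $n^{1-\gamma}$ randomly located errors. On such codes, $\ell_1$ minimization can fail just above $\sqrt n$ errors.

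## 1 Situation and goals

### 1.1 Introduction

Suppose that we want to recover $Bx_*$, for a signal $x_*$ from a given set $\mathcal X\subset\mathbf R^p$, from the observation
$$\omega=Ax_*+N\nu_*+\xi\in\mathbf R^m.\tag{1}$$
Let $\mathcal X$ be an ellitope, and let the error be measured in a co-ellitopic norm. When $\nu_*=0$, semidefinite programming yields an estimate which is minimax up to a logarithmic factor, whatever $A$ and $B$ are [12].

Bekri, Juditsky and Nemirovski [3] carried this approach over to sparse $\nu_*\in\mathbf R^n$ by combining $\ell_1$ minimization with polyhedral estimation; see also [13]. They obtain computable risk bounds for arbitrary $A,B,N$. Their estimates, however, are only "presumably good," since the bounds are not compared with what is achievable. We ask whether an efficiently computable estimate can be *provably* good for all $A,B,N$.

For worst-case supports there is little hope, as finding sparse solutions of general linear systems is NP-hard [14]. We therefore keep the values of $\nu_*$ adversarial and let its support be random, as in Huber's contamination model. For supports of size up to $n^{1-\gamma}$ we obtain the following results.

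- A polynomial-time estimate matches, up to a polylogarithmic factor, an oracle for which the nuisance is replaced by random *erasures* at a small constant rate (Theorem 3.1).
- For $N=I$, the estimate is near-minimax up to inflation of the contamination rate (Theorem 3.2).
- Without noise, it decodes exactly every code in general position (Proposition 3.2).

The comparison is made separately for each $B$ and each norm. The matrices may be arbitrarily ill-conditioned, before or after the erasures, and neither $x_*$ nor $\nu_*$ needs to be identifiable.

Classical guarantees for $\ell_1$ recovery require restricted isometry [5] or, for random supports, incoherence [4]. Minimax rates under randomly located adversarial outliers are known for Gaussian designs [8]. For general matrices, the closest results we know of are these.

- Chen, Koehler, Moitra and Yau [7] bound the prediction error. Their bound has terms which grow with the radius of $\mathcal X$ and persist in the absence of noise.
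- Diakonikolas, Park and Tzamos [9] obtain exact noiseless recovery from $m=\widetilde O(p^3)$ observations. Like [7], and unlike us, they tolerate a constant fraction of outliers.
- Chandrasekaran, Meka and Stavropoulos [6] bound the prediction error in sparse regression with a random support of size $s$. Their preconditioner sets aside of order $s^2$ coordinates, which they show to be unavoidable for such preconditioners. This confines the method to $s\ll\sqrt n$.

An efficient reduction of random errors to random erasures is known for Reed–Muller codes [16], where it rests on algebraic structure. We know of no earlier such reduction for general real matrices.

The difficulty beyond $\sqrt n$ is that a random support contains small clusters of nearly dependent columns. On a cluster the adversary can arrange cancellations, so that the result resembles no column of the matrix. We show that, in a suitable Euclidean structure, these interactions are confined to a graph of polylogarithmic degree. We then recover the nuisance by a local search over clusters, penalized so that wrong guesses cannot mask the true support. What remains of the nuisance lies in an explicit ellipsoid, which turns out to be nearly as harmless as random erasures.

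Several tools are borrowed. The Euclidean structure is a regularized version, for random subspaces, of Forster's radial isotropy [10], which is also used in [9]. Exchange arguments for sparse least squares appear in [17], and trace-exponential potentials in [1]. The covering argument in the appendix follows an idea of [18].

**Organization of the paper.** The problem and the oracle are specified in Sections 1.2 and 1.3. Section 2 converts a sparse nuisance into an uncertain-but-bounded one. The estimate is built and analyzed in Section 3. Appendix A establishes the properties of random supports that we need.

### 1.2 The problem

For $S\subset\{1,\dots,n\}$, let $\mathbf R^S$ be the space of vectors vanishing outside $S$. We write $S\sim\theta$ when $S$ contains each index independently with probability $\theta$.

> In (1), the matrices $A\in\mathbf R^{m\times p}$, $N\in\mathbf R^{m\times n}$ and $0\ne B\in\mathbf R^{q\times p}$ are given. We know that $x_*\in\mathcal X$ and $\|\nu_*\|_2\le M$. The noise satisfies $\mathbf E\,e^{h^T\xi}\le e^{\sigma^2\|h\|_2^2/2}$ for all $h$, with given $\sigma>0$. Finally, $\nu_*\in\mathbf R^S$ for an unknown $S\sim\theta=s/n$, where $s$ is a given integer with $1\le s\le n^{1-\gamma}$.

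The bound $M$ enters the running time through $\ln M$ and does not appear in the risk comparisons. It is not needed when $N=I$.

Given $\epsilon\in(0,1/4]$ and a norm $\|\cdot\|$, the risk of an estimate $\widehat w$ on the support $S$ is
$$\mathrm{Risk}_\epsilon[\widehat w|S]=\inf\Big\{r:\ \mathrm{Prob}_\xi\big\{\exists\nu\in\mathbf R^S,\ \|\nu\|_2\le M:\ \|\widehat w(Ax+N\nu+\xi)-Bx\|>r\big\}\le\epsilon\ \ \forall x\in\mathcal X\Big\}.$$
Thus the nuisance may depend on the support, the signal and the noise. We denote by $\mathrm{Risk}_{\epsilon,\theta}[\widehat w]$ the smallest $r$ such that $\mathrm{Risk}_\epsilon[\widehat w|S]\le r$ with probability at least $1-1/n$ over $S\sim\theta$.

**Main assumption.** As in [3], $\mathcal X$ and the unit ball $\mathcal B_*$ of the norm conjugate to $\|\cdot\|$ are basic ellitopes:
$$\mathcal X=\{x:\exists t\in\mathcal T:\ x^TT_jx\le t_j,\ j\le K\},\qquad \mathcal B_*=\{y:\exists t\in\mathcal R:\ y^TR_jy\le t_j,\ j\le L\}.$$
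Here $T_j,R_j\succeq0$, $\sum_jT_j\succ0$ and $\sum_jR_j\succ0$. The sets $\mathcal T,\mathcal R$ are computationally tractable monotone convex compact subsets of nonnegative orthants, with nonempty interiors. We write $T[\mu]=\sum_j\mu_jT_j$ and $R[\lambda]=\sum_j\lambda_jR_j$, and denote by $\phi_{\mathcal Z}$ the support function of a set $\mathcal Z$.

### 1.3 The oracle

Let
$$\mathcal U=\{u\in\mathbf R^m:\ \|u\|_\infty\le\sigma,\ \|u\|_2\le\sigma\sqrt s\}.$$
Given $J\subset\{1,\dots,n\}$, let $N_J$ consist of the columns of $N$ indexed by $J$. The *oracle* observes the orthogonal projection of $Ax+u+\xi$ onto $(\mathrm{Im}\,N_J)^\perp$, where $x\in\mathcal X$, $u\in\mathcal U$ and $\xi\sim\mathcal N(0,\sigma^2I_m)$. In other words, it is told that the nuisance is supported on $J$, and projects it out. Let $\mathrm{Or}[J]$ be the minimax expected $\|\cdot\|$-error of recovering $Bx$ from this observation.

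Put $\bar x=[x;u]$, $\bar A=[A,I_m]$ and $\bar B=[B,0]$. The set $\mathcal X\times\mathcal U$ is a basic ellitope given by $\bar K=K+m$ quadratic forms of $\bar x$, still denoted $T_j$. The new forms are $u_i^2/\sigma^2$, and the parameter set is $\bar{\mathcal T}=\mathcal T\times\{t\in[0,1]^m:\sum_it_i\le s\}$.

For $H\in\mathbf R^{m\times q}$, let $\mathfrak r(H)$ be the smallest $r$ for which there exist $\lambda,\mu\ge0$ and $\Theta\succeq0$ with
$$\begin{gathered}\phi_{\mathcal R}(\lambda)\le r,\qquad\phi_{\bar{\mathcal T}}(\mu)\le r,\qquad\sigma^2\,\mathrm{Tr}\,\Theta\le r,\\ 2y^T[(\bar B-H^T\bar A)\bar x+H^T\zeta]\le y^TR[\lambda]y+\bar x^TT[\mu]\bar x+\zeta^T\Theta\zeta\quad\forall y,\bar x,\zeta.\end{gathered}\tag{2}$$
This is an efficiently computable convex function of $H$. Set
$$\mathrm{Opt}[J]=\min_H\{\mathfrak r(H):\ H^TN_J=0\}>0.\tag{3}$$
Up to an absolute constant factor, this is the optimized risk bound of Juditsky and Nemirovski for linear estimates in the oracle's problem. Their near-optimality theorem [12, Proposition 3.3 of the arXiv version] gives
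$$\mathrm{Opt}[J]\le O(1)\sqrt{\ln(2qL)\ln(pK+m)}\ \mathrm{Or}[J].\tag{4}$$
Fix an *erasure rate* $\alpha\in(0,1/2]$. Let $\mathrm{Opt}_\alpha$ be the smallest $r$ such that $\mathrm{Prob}_{J\sim\alpha}\{\mathrm{Opt}[J]>r\}\le n^{-1/2}$, and define $\mathrm{Or}_\alpha$ in the same way.

**Notation.** The $O(1)$'s are absolute constants. We fix $\gamma\in(0,1)$ and put
$$k=\lceil4/\gamma\rceil,\qquad\Lambda=\alpha^{-1}\ln(m+n+p+q+K+L).$$
A quantity is *moderate* if it is at most $\Lambda^{C}$, with $C$ depending only on $\gamma$. *Throughout the paper we assume that $n\ge n_0(\gamma)$ and $\Lambda\le n^{c(\gamma)}$.* Here $n_0(\gamma)$ is large enough, and $c(\gamma)>0$ is so small that each of the finitely many moderate quantities below is at most $n^{\gamma/4}$.

"Polynomial time" refers to the dimensions and the bit size of the data, and the degree of the polynomial depends on $\gamma$. As is customary in this setting, linear algebra and explicit convex programs are treated as carried out exactly.

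## 2 From sparse to uncertain-but-bounded nuisance

In this section we are given an $n\times n$ matrix $\Sigma_0\succ0$ and a rate $\beta\in(0,1/8]$ with $1/\beta$ moderate.

### 2.1 Choosing the Euclidean structure

A matrix $\Sigma\succ0$ defines the inner product $\langle u,v\rangle=u^T\Sigma^{-1}v$ and the norm $|v|$. Let $P_C$ be the projector onto $\mathbf R^C$ which is orthogonal for this inner product. The vector $P_Cv$ should not be confused with $v_C$, which is obtained by zeroing the entries of $v$ outside $C$.

Define the symmetric matrix $\Pi_C=\Pi_C(\Sigma)$ by
$$h^T\Pi_Ch=\max\{(h^Tv)^2:\ v\in\mathbf R^C,\ |v|\le1\}=|P_C\Sigma h|^2.\tag{5}$$
Then $0\preceq\Pi_C\preceq\Sigma$, and $\Pi_Ch=0$ when $h_C=0$. The map $\Pi_C(\cdot)$ is $\succeq$-monotone and positively homogeneous.

Call a set $J$ *absorbing* if $h^T\Sigma h\le4h^T\Sigma_0h$ for all $h$ with $h_J=0$. Put $l=\lceil2048\ln(10n)\rceil$ and $\Gamma_0=2\beta^{-4k}$.

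**Proposition 2.1.** *In time polynomial in $n$ and $\ln\mathrm{cond}(\Sigma_0)$, a randomized algorithm finds, with probability at least $1-n^{-2}$, a matrix $\Sigma\succeq\Sigma_0$ with the following properties.*

*(i) For every family of pairwise disjoint sets $C$ with $\#C\le4k$ and every $v$, one has $\sum_C|P_Cv|^2\le\Gamma_0|v|^2$.*

*(ii) A random set of rate at least $l\beta$ is absorbing with probability at least $0.9$.*

**Proof.** We use the matrix Hoeffding inequality [19, Theorem 1.3]. For $d$ i.i.d. symmetric matrices $0\preceq X_i\preceq I_n$, each of the two one-sided spectral deviations of their average from its mean exceeds $a$ with probability at most $ne^{-da^2/8}$.

**1°.** Let $\mathcal F(\Sigma)=\Sigma_0+4\,\mathbf E_{J\sim\beta}\Pi_J(\Sigma)$. We first find $\Sigma\succeq\Sigma_0$ with
$$\tfrac12\Sigma\preceq\mathcal F(\Sigma)\preceq2\Sigma.\tag{6}$$
The sequence $\Sigma_{j+1}=\mathcal F(\Sigma_j)$ is increasing. It is bounded by $2\|\Sigma_0\|I$, because $\mathbf E\,\Pi_J(I)=\beta I$. Comparing determinants, we get $\Sigma_{j+1}\preceq1.4\,\Sigma_j$ for some $j<j_*=\lceil3n\ln(2\,\mathrm{cond}\,\Sigma_0)\rceil$.

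Let $\widetilde{\mathcal F}$ be obtained by replacing the expectation with an average over one sample of polynomial size. Let $\widetilde\Sigma_j$ be its iterates, started at $\Sigma_0$. Since $\Pi_J(\Sigma_j)\preceq\Sigma_{j+1}$, with probability at least $1-n^{-2}$ the matrix $\widetilde{\mathcal F}(\Sigma_j)$ is within a factor $e^{0.01/j_*}$ of $\Sigma_{j+1}$, in the semidefinite order, for all $j<j_*$.

Both maps are monotone and satisfy $\mathcal F(a\Sigma)\preceq a\mathcal F(\Sigma)$ for $a\ge1$. By induction, $\widetilde\Sigma_j$ is within a factor $e^{0.01}$ of $\Sigma_j$ for $j\le j_*$. So there is a first $j<j_*$ with $\widetilde\Sigma_{j+1}\preceq1.5\,\widetilde\Sigma_j$, and we take $\Sigma=\widetilde\Sigma_j$. Then $\mathcal F(\Sigma)$ is within a factor $e^{0.01}$ of $\Sigma_{j+1}$, which gives (6).

**2°.** By (5) and (6), $\mathbf E_{J\sim\beta}|P_Jv|^2\le|v|^2/2$ for all $v$. Let $v$ be a unit eigenvector of $\sum_CP_C$ with the largest eigenvalue $a>0$, and put
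$$\widetilde v=a^{-1}\sum_C\beta^{-\#C}\,1\{C\subset J\}\,P_Cv\in\mathbf R^J.$$
The terms are independent, and $\mathbf E\widetilde v=v$. Hence
$$\tfrac12\le\mathbf E|v-P_Jv|^2\le\mathbf E|v-\widetilde v|^2\le a^{-2}\beta^{-4k}\sum_C|P_Cv|^2=\beta^{-4k}/a.$$
This proves (i).

**3°.** For independent $J_1,\dots,J_l\sim\beta$, with probability at least $0.9$ we have $\mathbf E\,\Pi_J\preceq l^{-1}\sum_i\Pi_{J_i}+\Sigma/16$. If this holds and $h$ vanishes on $\bigcup_iJ_i$, then (6) gives $\frac12h^T\Sigma h\le h^T\Sigma_0h+\frac14h^T\Sigma h$. So the union is absorbing. Its rate is at most $l\beta$, and supersets of absorbing sets are absorbing. ∎

From now on $\Sigma$ is fixed and satisfies (i) and (ii).

### 2.2 The interaction graph

Put $\delta=\ln^{-5}n$. Two sets of vertices of a graph are *separated*, written $C\parallel D$, if they are disjoint and no edge joins them.

**Proposition 2.2.** *One can build in polynomial time a graph on $\{1,\dots,n\}$ of moderate maximal degree such that $\|P_CP_D\|\le\delta$ whenever $C\parallel D$ and $\#C+\#D\le4k$.*

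**Proof.** Let $\delta_0=\delta/(8k)$. Call a nonempty set $Y$ with $\#Y\le4k$ *indecomposable* if $\|P_{Y'}P_{Y\setminus Y'}\|>\delta_0$ for all nonempty proper subsets $Y'$. Join two indices when they lie in a common indecomposable set.

Given $Y'$ with $\#Y'\le4k$, take a maximal disjoint family of sets $C$ with $\#C\le4k$ and $\|P_CP_{Y'}\|>\delta_0$. By (i), $\sum_C\mathrm{Tr}(P_CP_{Y'})\le4k\Gamma_0$, so the family has at most $4k\Gamma_0/\delta_0^2$ members. Its union $Z(Y')$ therefore has moderate size. By maximality, $Z(Y')$ meets $Y\setminus Y'$ for every indecomposable $Y\supsetneq Y'\neq\emptyset$.

Thus every indecomposable set containing $i$ can be grown from $\{i\}$ in fewer than $4k$ steps, with moderately many choices at each step. This bounds the degree.

Now let $C\parallel D$ and $\#C+\#D\le4k$. Split $C\cup D$ repeatedly, along partitions which violate indecomposability, until all pieces are indecomposable. Each piece is a clique, so it lies in $C$ or in $D$. Distinct pieces $Y,Y'$ satisfy $\|P_YP_{Y'}\|\le\delta_0$.

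For $u\in\mathbf R^C$ this gives $|u|^2\ge(1-4k\delta_0)\sum_Y|u_Y|^2\ge\frac12\sum_Y|u_Y|^2$, and likewise for $v\in\mathbf R^D$. Hence
$$|\langle u,v\rangle|\le\delta_0\sum_Y|u_Y|\sum_Y|v_Y|\le8k\delta_0|u||v|.\qquad∎$$

Distances and connected components below refer to this graph. Let $\mathcal D$ be the family of nonempty connected sets of cardinality at most $2k$. Each index lies in moderately many of them, so $\mathcal D$ splits into moderately many disjoint families. By (i) and (5), for some moderate $\Gamma$,
$$\sum_{D\in\mathcal D}|P_Dv|^2\le\Gamma|v|^2\quad\forall v,\qquad\text{that is,}\qquad W:=\sum_{D\in\mathcal D}\Pi_D\preceq\Gamma\Sigma.\tag{7}$$

### 2.3 Typical supports

Call a set $U$ *fragmented* if all its components belong to $\mathcal D$. In the following formulas $C$ runs over the components of such a set.

We equip $\mathbf R^U$ with the *local norm* $[v]_U^2=\sum_C|v_C|^2$. The operator $E_U$ on $\mathbf R^U$ given by $(E_Uv)_C=P_C(v-v_C)$ is self-adjoint for the local inner product. Its quadratic form is $|v|^2-[v]_U^2$. Norms of such operators always refer to the local norm.

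With $\tau=90k\delta^2\ln n$, define the *loads*
$$\ell_D(U)=\frac1\tau\sum_{C\parallel D}\mathrm{Tr}(P_CP_D)\quad(D\in\mathcal D),\qquad\ell_0(U)=\frac{\#U}{40s\ln n}.$$

Link two points of a set $S$ when their distance is at most $10k$, and call the resulting connected classes the *groups* of $S$. Put $\eta=1/(320\ln n)$. We say that $S$ is *typical* if the following three conditions hold.

**(a)** Every group has at most $k$ points.

**(b)** One has $\ell_0(S)\le0.1$. For every fragmented $U$ and every $D\in\mathcal D$, the components of $U$ which meet $S$ contribute at most $0.1$ to $\ell_D(U)$.

**(c)** Let $U$ be fragmented with $\max_{D\in\mathcal D}\ell_D(U)\le5\ln n$, and let $D_1,D_2,\ldots\in\mathcal D$ be pairwise disjoint sets, each meeting $S$. Then
$$\sum_j\Big|P_{D_j}\sum_{C\parallel D_j}v_C\Big|^2\le\eta^2[v]_U^2\qquad\forall v\in\mathbf R^U.$$

The point of (c) is that $U$ may depend on $S$.

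**Proposition 2.3.** *A set $S\sim\theta$ is typical with probability at least $1-1/n$.*

The proof is given in Appendix A.

### 2.4 Recovering the nuisance

Call $F$ *thin* if every ball of radius $2k$ contains at most $k$ of its points. The components of a thin set have at most $k$ points, and the union of two thin sets is fragmented. Typical sets are thin by (a).

A *move* changes $F$ in one of two ways:

- it deletes one component of $F$; or
- it picks a nonempty set $C$ with $\#C\le k$, deletes all components of $F$ at distance at most $4k$ from $C$, and adds $C$.

There are polynomially many moves, and they preserve thinness. Given $z\in\mathbf R^n$ and a thin $F$, let
$$f(F)=|z-P_Fz|^2,\qquad\Psi(F)=\sum_{D\in\mathcal D\cup\{0\}}e^{\ell_D(F)}+\sum_\pm\mathrm{Tr}\exp\Big(\pm\frac{E_F}{8\eta}\Big).$$

> **Local search.** Start with $F=\emptyset$, and let $\rho$ be the smallest power of 2 which is at least $|z|+1$. A *stage* consists in making moves which decrease $\rho^{-2}f(F)+n^{-2}\Psi(F)$ by at least $1/n$, until there are none or $200n$ moves have been made. After the stage, if $\rho>1$, halve $\rho$ and run the next stage. Otherwise output $\widehat\nu(z)=P_Fz$.

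**Theorem 2.1.** *Let $S$ be typical and $\nu\in\mathbf R^S$. Suppose that*
$$|\langle z-\nu,v\rangle|\le|v|\quad\text{for all $v$ with at most }\bar s=\lceil200s\ln^2n\rceil\text{ nonzero entries.}\tag{8}$$
*Then $|h^T(\nu-\widehat\nu(z))|\le4\sqrt{h^TWh}$ for all $h\in\mathbf R^n$.*

**Proof.** In 1°–4°, $F$ is a thin set with $\Psi(F)\le n^4$. Its loads are then at most $4\ln n$, so that $\#F\le160s\ln^2n$. Moreover, $\|E_F\|\le0.1$. Put $e=z-\nu$, $\Delta=\nu-P_Fz$ and $U=F\cup S$.

**1°. Near-isometry on $U$.** By (b), $\ell_D(U)\le5\ln n$ for all $D\in\mathcal D$. Divide the components of $U$ into those which meet $S$ and the rest.

By (c), the block row of $E_U$ indexed by the first class has norm at most $\eta$. The components of the second class are components of $F$, so the corresponding diagonal block is a compression of $E_F$. Hence $\|E_U\|\le0.1+2\eta\le1/9$, that is,
$$\tfrac89[v]_U^2\le|v|^2\le\tfrac{10}9[v]_U^2\qquad\forall v\in\mathbf R^U.\tag{9}$$

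**2°. Comparison moves.** For each group of $S$, form a *region* by adding to it the components of $F$ at distance at most $4k$. Declare each remaining component of $F$ a region as well.

A region of the first kind lies within distance $5k-1$ of its group, and distinct groups are more than $10k$ apart. So the regions $\Omega_j$ are pairwise separated and partition $U$. There are at most $n$ of them. With $S_j=S\cap\Omega_j$, each set $F_j=(F\setminus\Omega_j)\cup S_j$ is obtained from $F$ by one move.

The vector $P_Fz+\Delta_{\Omega_j}$ belongs to $\mathbf R^{F_j}$, and $z-P_Fz=\Delta+e$. Therefore
$$f(F_j)-f(F)\le|\Delta_{\Omega_j}|^2-2\langle\Delta+e,\Delta_{\Omega_j}\rangle.$$
By (9), $\sum_j|\Delta_{\Omega_j}|^2\le\frac54|\Delta|^2$. Together with (8) this yields
$$\sum_j[f(F_j)-f(F)]\le-\tfrac34|\Delta|^2+2|\Delta|\le4-\tfrac12|\Delta|^2.\tag{10}$$

**3°. The loads.** Let $\ell$ be one of the loads, and put $a_j=\ell(S_j)$ and $d_j=\ell(F\cap\Omega_j)$. Then $\ell(F_j)=\ell(F)+a_j-d_j$, with $\sum_ja_j\le0.1$ and $\sum_jd_j=\ell(F)$.

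For $a,d\ge0$ we have $e^{a-d}-1\le(e^a-1)-(1-e^{-d})$. The function $e^a-1$ is superadditive, and $1-e^{-d}$ is subadditive. Thus
$$\sum_j\big[e^{\ell(F_j)}-e^{\ell(F)}\big]\le e^{\ell(F)}\big[e^{0.1}-2+e^{-\ell(F)}\big]\le1-0.8\,e^{\ell(F)}.\tag{11}$$

**4°. The traces.** Let $b_j^*:\mathbf R^F\to\mathbf R^{S_j}$ map $v$ to the vector whose part on a component $D$ of $S_j$ is $P_D\sum_{C\parallel D}v_C$. Here $C$ runs over the components of $F$. Let $b_j$ be its adjoint for the local inner products. Applying (c) to $F$ and to $S$, we get $\sum_jb_jb_j^*\preceq\eta^2I$ and $\|E_{S_j}\|\le\eta$.

Let $Q_j$ be the map $v\mapsto v_{\Omega_j}$ on $\mathbf R^F$. These maps are orthoprojectors for the local inner product, and $\sum_jQ_j=I$. Fix a sign and put $Y=\exp(\pm E_F/(8\eta))$. On the external direct sum $\mathbf R^F\oplus\mathbf R^{S_j}$ consider
$$Z=\pm\frac1{8\eta}\begin{bmatrix}0&b_j\\b_j^*&E_{S_j}\end{bmatrix},\qquad X=Z-\tfrac14(Q_j\oplus0).$$
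The operator $\pm E_{F_j}/(8\eta)$ is the compression of $(\pm E_F/(8\eta)\oplus0)+X$ to $\mathbf R^{F\setminus\Omega_j}\oplus\mathbf R^{S_j}$. Eigenvalue interlacing and the Golden–Thompson inequality $\mathrm{Tr}\,e^{X'+X}\le\mathrm{Tr}(e^{X'}e^X)$ give
$$\mathrm{Tr}\exp(\pm E_{F_j}/(8\eta))\le\mathrm{Tr}\big[(Y\oplus I)e^X\big].$$
Since $\|X\|\le1/2$, we have $e^X\preceq2I$ and
$$e^X\preceq I+X+X^2\preceq I+Z+2Z^2-\tfrac18(Q_j\oplus0).$$
Use the last bound for the upper diagonal block of $e^X$, and $e^X\preceq 2I$ for the lower one. The trace above is then at most
$$\mathrm{Tr}\,Y+\frac{\mathrm{Tr}(Yb_jb_j^*)}{32\eta^2}-\frac{\mathrm{Tr}(YQ_j)}8+2\,\#S_j.$$
So the increments of this trace, summed over $j$, do not exceed $2n-\frac3{32}\mathrm{Tr}\,Y$. Adding both signs and (11), and using $\#\mathcal D+1+4n\le n^2$, we obtain
$$\sum_j[\Psi(F_j)-\Psi(F)]\le n^2-\Psi(F)/11.\tag{12}$$

**5°. The stages.** Up to an additive constant, the objective of a stage is
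$$\Phi(F)=\rho^{-2}\big(|\Delta|^2+2\langle e,\Delta\rangle\big)+n^{-2}\Psi(F).$$
We claim that every stage starts with $\Phi\le150$ and $\Psi\le n^4$. By (8), $|\nu|^2\le(|z|+1)|\nu|$. So at the first stage $|\Delta|=|\nu|\le\rho$ and $\Psi\le n^2$, and the claim holds.

Suppose it holds for some stage. A move from a set with $\Psi\le n^4$ produces a set $F$ with $\#(F\cup S)\le\bar s$. By (8), this set satisfies $|\Delta|^2+2\langle e,\Delta\rangle\ge-1$. As $\Phi$ has decreased, we get $\Psi(F)\le151n^2\le n^4$ and $\Phi(F)\ge-1$.

The stage therefore ends, after at most $151n$ moves, at a set to which 1°–4° apply and where no move gains $1/n$. There, (10) and (12) give
$$-1\le\rho^{-2}\big(4-\tfrac12|\Delta|^2\big)+1-\frac{\Psi(F)}{11n^2}.$$
Hence $|\Delta|^2\le12\rho^2$ and $\Psi(F)\le66n^2$. After $\rho$ is halved, $\Phi\le4(12+2\sqrt{12})+66\le150$. This proves the claim.

At termination $\rho=1$, and (9) gives $[\Delta]_U\le4$. The components $C$ of $U$ are distinct members of $\mathcal D$. By (5),
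$$|h^T\Delta|\le\sum_C\sqrt{h^T\Pi_Ch}\;|\Delta_C|\le4\sqrt{h^TWh}.\qquad∎$$

## 3 Observations with randomly located outliers

**Estimate construction.** Put $\varrho=1/\ln(3\bar K)$, $\alpha_0=\alpha^2\varrho/6$ and $\beta=\alpha_0/l$. Steps A–C below do not use the observation.

**A.** For a set $J$, let $(H_J,\lambda_J,\mu_J)$ come from an optimal solution of (2)–(3), selected by a fixed rule. Put $\pi(J)=\mu_J/\mathrm{Opt}[J]$ and $c_j=\max_{t\in\bar{\mathcal T}}t_j$. Since $\phi_{\bar{\mathcal T}}(\pi(J))\le1$, we have $0\le c_j\pi_j(J)\le1$.

Let $\widetilde\pi$ be the average of $\pi(J)$ over $\lceil\bar K^2\ln(\bar Kn)\rceil$ independent sets $J\sim\alpha$, and put $\bar\mu_j=\widetilde\pi_j+1/(\bar Kc_j)$. Then $\phi_{\bar{\mathcal T}}(\bar\mu)\le2$. By Hoeffding's inequality, with probability at least $1-n^{-2}$,
$$\bar\mu_j\ge\max\big\{\mathbf E_{J\sim\alpha}\pi_j(J),\ 1/(\bar Kc_j)\big\}\qquad\forall j.\tag{13}$$

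**B.** Set
$$\Xi=\bar A\,T[\bar\mu]^{-1}\bar A^T,\qquad\Sigma_0=(N^T\Xi^{-1}N+M^{-2}I)^{-1}.$$
Note that $N\Sigma_0N^T\preceq\Xi$. Apply Section 2 to $\Sigma_0$ and $\beta$ to get $\Sigma$, the graph and the matrix $W$.

**C.** Let
$$\mathfrak r_W(H)=\min_{r,\,\lambda\ge0}\{r:\ \phi_{\mathcal R}(\lambda)\le r,\ H^TNWN^TH\preceq rR[\lambda]\},$$
$$\varkappa=2+2\sqrt{\ln(6m/\epsilon)}+4\sqrt{[\bar s\ln(5n)+\ln(3/\epsilon)]/s}.$$
By the Schur complement lemma, the problem
$$\mathrm{Opt}_*=\min_H\big\{[1+\ln(6m/\epsilon)]\,\mathfrak r(H)+4\varkappa\,\mathfrak r_W(H)\big\}\tag{14}$$
is an explicit convex program. Let $H$ be an optimal solution.

**D.** Given $\omega$, compute $z=\Sigma_0N^T\Xi^{-1}\omega$ and output
$$\widehat w(\omega)=H^T\big[\omega-\varkappa N\,\widehat\nu(z/\varkappa)\big].$$

The construction runs in polynomial time. Indeed, $1/\bar K\le c_j\bar\mu_j\le2$, so $\ln\mathrm{cond}(\Sigma_0)$ is polynomially bounded. We call the synthesis *successful* if (13) and the conclusions of Proposition 2.1 hold. This happens with probability at least $1-2n^{-2}$.

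### 3.1 Risk analysis

**Proposition 3.1.** *After a successful synthesis, $\mathrm{Risk}_\epsilon[\widehat w|S]\le\mathrm{Opt}_*$ for every typical $S$. Consequently, $\mathrm{Risk}_{\epsilon,\theta}[\widehat w]\le\mathrm{Opt}_*$.*

**Proof.** Let $\omega=Ax+N\nu+\xi$. Given $v\in\mathbf R^n$, put $d=\Sigma_0\Sigma^{-1}v$ and $g=\Xi^{-1}Nd$. Since $\Sigma_0\preceq\Sigma$,
$$g^T\Xi g+M^{-2}\|d\|_2^2=d^T\Sigma_0^{-1}d\le|v|^2.$$
Moreover,
$$\langle z-\nu,v\rangle=g^TAx-M^{-2}d^T\nu+g^T\xi.$$
We have $|g^TAx|\le\sqrt{2g^T\Xi g}$ and $\|\nu\|_2\le M$. So the first two terms contribute at most $\sqrt3|v|$ in magnitude.

To bound the third term, let $\vartheta_i=\bar\mu_{K+i}$, so that $\sum_i\sigma^2g_i^2/\vartheta_i\le|v|^2$. Let $I_0$ index the $\min(s,m)$ largest $\vartheta_i$. As $\phi_{\bar{\mathcal T}}(\bar\mu)\le2$, we have $\sum_{i\in I_0}\vartheta_i\le2$, and $\vartheta_i\le2/s$ outside $I_0$. Each of the following three events has probability at least $1-\epsilon/3$.

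- The first event is $\|\xi\|_\infty\le\sigma\sqrt{2\ln(6m/\epsilon)}$. It implies $|g_{I_0}^T\xi|\le2\sqrt{\ln(6m/\epsilon)}\,|v|$.
- For $\bar s$-sparse $v$, the vectors $g'=g-g_{I_0}$ lie in at most $n^{\bar s}$ subspaces of dimension at most $\bar s$. The second event, obtained by a union bound over $\frac12$-nets of their unit spheres, is that $|\xi^Tg'|\le2\sigma\|g'\|_2\sqrt{2[\bar s\ln(5n)+\ln(3/\epsilon)]}$ for all these vectors. Note that $\sigma\|g'\|_2\le\sqrt{2/s}\,|v|$.
- The third event is $\xi^T\Theta\xi\le2\ln(6m/\epsilon)\sigma^2\mathrm{Tr}\,\Theta$, where $\Theta$ certifies $\mathfrak r(H)$ in (2). It follows from a union bound over the eigenvectors of $\Theta$.

On the first two events, $z/\varkappa$ and $\nu/\varkappa$ satisfy (8) for all admissible $x$ and $\nu$. Put $\Delta=\nu-\varkappa\widehat\nu(z/\varkappa)$. Theorem 2.1, applied to $h=N^THy$ with $y\in\mathcal B_*$, gives $\|H^TN\Delta\|\le4\varkappa\,\mathfrak r_W(H)$.

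On the third event, (2) gives $\|H^T(Ax+\xi)-Bx\|\le[1+\ln(6m/\epsilon)]\,\mathfrak r(H)$. The error of $\widehat w$ is the sum of these two vectors. The last claim follows from Proposition 2.3. ∎

### 3.2 Comparison with the oracle

**Theorem 3.1.** *There is $C=C(\gamma)$ such that, for all $A,B,N,\mathcal X,\mathcal B_*,\sigma$ and $M$, a successful synthesis yields an estimate with*
$$\mathrm{Risk}_{\epsilon,\theta}[\widehat w]\le\mathrm{Opt}_*\le\Lambda^C\ln(1/\epsilon)\,\mathrm{Or}_\alpha.$$

**Proof.** Let $r=\mathrm{Opt}_\alpha$. In view of (4) and (14), it suffices to find $\bar H$ such that $\mathfrak r(\bar H)\le r$ and $\mathfrak r_W(\bar H)/r$ is moderate. We obtain it by averaging the oracle's contrasts.

**1°. Averaged contrasts.** Call $J$ *good* if $\mathrm{Opt}[J]\le r$. Let $J\sim\alpha$, and let $V\subset J$ be obtained by independent thinning, so that $V\sim\alpha_1:=2\alpha_0-\alpha_0^2$. Call $V$ *safe* if $\mathrm{Prob}\{J\text{ good}\,|\,V\}\ge1/2$. By Markov's inequality, $V$ is unsafe with probability at most $2n^{-1/2}$.

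For safe $V$ put $G(V)=\mathbf E\{H_J\,|\,V,\ J\text{ good}\}$. Then
$$G(V)^TN_V=0,\qquad\mathfrak r(G(V))\le r.$$
Let $\bar\lambda=\mathbf E\{\lambda_J1\{J\text{ good}\}\}$, so that $\phi_{\mathcal R}(\bar\lambda)\le r$. Fix $y\in\mathbf R^q$, and put
$$a(y)=r\,y^TR[\bar\lambda]y,\qquad u(V)=(\bar B-G(V)^T\bar A)^Ty.$$

**2°. One ellipsoid serves all safe sets on average.** We claim that
$$\mathbf E\big\{1\{V\text{ safe}\}\,u(V)^TT[\bar\mu]^{-1}u(V)\big\}\le11\,a(y).\tag{15}$$

We use the General Hypercontractivity Theorem [15, Chapter 10]. It implies the following for functions of $J\sim\alpha$. If $1<b<2$, $\kappa\ge0$ and $\kappa^2\le(b-1)\alpha$, then multiplying the degree-$d$ Fourier coefficients by $\kappa^d$ is a contraction from $L_b$ to $L_2$.

The operator $\mathbf E\{\cdot|V\}$ maps the orthonormal Fourier basis for $J$ to that for $V$, multiplying the elements of degree $d$ by $\kappa^d$. Here $\kappa$ is the correlation of $1\{i\in J\}$ and $1\{i\in V\}$, so $\kappa^2\le\alpha_1/\alpha\le\alpha\varrho/3$.

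Take $b=2(1+\varrho)/(2+\varrho)\ge1+\varrho/3$. By hypercontractivity and Hölder's inequality, every nonnegative function $\varphi$ of $J$ satisfies
$$\big\|\mathbf E\{\sqrt{\pi_j}\,\varphi\,|V\}\big\|_{L_2}^2\le\|\sqrt{\pi_j}\,\varphi\|_{L_b}^2\le\|\pi_j\|_{L_{1+\varrho}}\,\mathbf E\varphi^2\le e\,\bar\mu_j\,\mathbf E\varphi^2.\tag{16}$$
The last step uses (13), which gives $\mathbf E\pi_j^{1+\varrho}\le c_j^{-\varrho}\bar\mu_j\le\bar K^\varrho\bar\mu_j^{1+\varrho}\le e\,\bar\mu_j^{1+\varrho}$.

For good $J$, (2) implies that for all $\bar x$
$$[y^T(\bar B-H_J^T\bar A)\bar x]^2\le r\,y^TR[\lambda_J]y\cdot\bar x^TT[\pi(J)]\bar x.$$
Hence there are vectors $f_j(J)$ with
$$(\bar B-H_J^T\bar A)^Ty=\sum_j\sqrt{\pi_j(J)}\,T_j^{1/2}f_j(J),\qquad\sum_j\|f_j(J)\|_2^2\le r\,y^TR[\lambda_J]y.$$
Put $f_j(J)=0$ when $J$ is not good. For safe $V$, averaging gives $u(V)=\sum_jT_j^{1/2}u_j$ with $\|u_j\|_2\le2\,\mathbf E\{\sqrt{\pi_j}\|f_j\|_2\,|V\}$.

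By the Cauchy–Schwarz inequality, $u(V)^TT[\bar\mu]^{-1}u(V)\le\sum_j\|u_j\|_2^2/\bar\mu_j$. So (16) yields (15), since $4e\le11$.

**3°. Bounding the form $W$.** Let $V_0,V_1,V_2\sim\alpha_0$ be independent. Both $V=V_0\cup V_1$ and $V'=V_0\cup V_2$ have rate $\alpha_1$.

Let $\mathcal O$ be the event that $V$ is safe, $V_0$ is absorbing, and $\mathrm{Prob}\{V'\text{ unsafe}\,|V_0\}\le20n^{-1/2}$. It depends only on $V_0$ and $V_1$. By Proposition 2.1(ii) and Markov's inequality, $\mathrm{Prob}(\mathcal O)\ge0.8-2n^{-1/2}\ge1/2$.

Suppose that $\mathcal O$ holds and $V'$ is safe. Put
$$h=N^TG(V)y,\qquad h'=N^TG(V')y,\qquad g=[G(V)-G(V')]y.$$
The vector $h'$ vanishes on $V_2$, and $h-h'=N^Tg$ vanishes on the absorbing set $V_0$. By (7),
$$\sum_{D\in\mathcal D,\ D\subset V_2}h^T\Pi_Dh\le(h-h')^TW(h-h')\le4\Gamma\,g^TN\Sigma_0N^Tg\le4\Gamma\,g^T\Xi g.\tag{17}$$

Multiply (17) by the indicator of $\mathcal O\cap\{V'\text{ safe}\}$ and take expectations. Since $\bar A^Tg=u(V')-u(V)$, (15) bounds the right-hand side by $176\,\Gamma a(y)$. For the left-hand side, note that on $\mathcal O$ each $D\in\mathcal D$ satisfies
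$$\mathrm{Prob}\{D\subset V_2,\ V'\text{ safe}\,|V_0,V_1\}\ge\alpha_0^{2k}-20n^{-1/2}\ge\tfrac12\alpha_0^{2k}.$$
We conclude that $\mathbf E\{h^TWh\,|\mathcal O\}\le\Gamma_*^2\,a(y)$, where $\Gamma_*^2=704\,\Gamma\alpha_0^{-2k}$ is moderate.

**4°.** The matrix $\bar H=\mathbf E\{G(V)|\mathcal O\}$ does not depend on $y$. By convexity,
$$\mathfrak r(\bar H)\le r,\qquad\bar H^TNWN^T\bar H\preceq\Gamma_*r\,R[\Gamma_*\bar\lambda].$$
Thus $\mathfrak r_W(\bar H)\le\Gamma_*r$. ∎

### 3.3 Putting things together

We now specialize to outliers, that is, to $N=I_m$ and $n=m$. Here the bound $M$ can be dropped from the definition of the risk.

Indeed, clip the entries of $\omega$ at the level $M_0=\max_{x\in\mathcal X}\|Ax\|_\infty+\sigma\sqrt{2\ln(6m/\epsilon)}$. On the first event in the proof of Proposition 3.1, the clipped observation equals $Ax+\nu'+\xi$, with $\nu'\in\mathbf R^S$ and $\|\nu'\|_2\le2\sqrt mM_0$. Below, $\widehat w$ is built with $M=2\sqrt mM_0$ and applied to the clipped observation.

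**Theorem 3.2.** *Let $N=I_m$ and $\xi\sim\mathcal N(0,\sigma^2I_m)$, and let the outliers be unbounded. There is $C=C(\gamma)$ such that, after a successful synthesis,*
$$\mathrm{Risk}_{\epsilon,\theta}[\widehat w]\le\Lambda^C\ln(1/\epsilon)\,\inf_{\widetilde w}\mathrm{Risk}_{\epsilon,2\alpha}[\widetilde w].$$
*The infimum is over all estimates, efficiently computable or not.*

**Proof.** Let $\mathrm{Risk}_{\epsilon,2\alpha}[\widetilde w]<r$, and call $S$ *served* if $\mathrm{Risk}_\epsilon[\widetilde w|S]<r$. Subsets of served sets are served. So for independent $J,J'\sim\alpha$, the set $J\cup J'$ is served with probability at least $1-1/n$. Put
$$\mathrm{rad}[J]=\max\{\|Bx\|:\ x\in\mathcal X,\ |[Ax]_i|\le\alpha\sigma\ \ \forall i\notin J\}.$$

Fix $J$ with $\mathrm{rad}[J]\ge r$, and let $x$ be a maximizer. For $i\notin J$, the laws $\mathcal N(\pm[Ax]_i,\sigma^2)$ are within $\alpha$ in total variation. As in Huber's classical argument [11], there are then distributions $Q_i^\pm$ for which the two mixtures $(1-\alpha)\mathcal N(\pm[Ax]_i,\sigma^2)+\alpha Q_i^\pm$ coincide.

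Under the signal $\pm x$, let the adversary set $\omega_i=0$ on $J$ and draw $\omega_i$ from $Q_i^\pm$, independently, on $J'\setminus J$. The law of $\omega$ is the same for both signs. So for one of the signs, the error of $\widetilde w$ is at least $r$ with probability at least $1/2$.

Conditionally on a served $J\cup J'$, this probability is at most $1/4$. Hence $J\cup J'$ is not served with probability at least $1/4$ over $J'$. It follows that
$$\mathrm{Prob}\{\mathrm{rad}[J]\ge r\}\le4/n\le n^{-1/2}.$$

On the other hand, the oracle can take for $\widehat x$ a minimizer over $\mathcal X$ of the $\|\cdot\|_\infty$-residual outside $J$. If $x$ is the true signal, then $(\widehat x-x)/2\in\mathcal X$, and the entries of $A(\widehat x-x)/2$ outside $J$ are at most $\sigma+\|\xi\|_\infty$ in magnitude. Therefore
$$\|B(\widehat x-x)\|\le2\alpha^{-1}(1+\|\xi\|_\infty/\sigma)\,\mathrm{rad}[J].$$
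Thus $\mathrm{Or}_\alpha\le O(1)\alpha^{-1}\sqrt{\ln m}\;r$, and Theorem 3.1 applies. ∎

The factor in Theorem 3.1 involves neither condition numbers nor the signal-to-noise ratio. This allows exact recovery.

**Proposition 3.2.** *Let $A$ be an integer $m\times p$ matrix, $p\le(1-2\alpha)m$, in which every $p$ rows are linearly independent, and let $b\ge1$. In time polynomial in $b$ and in the size of $A$, one can build, with probability at least $1-2m^{-2}$, a polynomial-time decoder with the following property. With probability at least $1-1/m$ over $S\sim\theta$, it recovers every $x\in\mathbf Z^p$ with $\|x\|_2\le2^b$ from $Ax+\nu$, for every $\nu\in\mathbf R^S$.*

**Proof.** Take $B=I_p$, $\|\cdot\|=\|\cdot\|_2$, $\mathcal X=\{x:\|x\|_2\le2^b\}$ and $\xi=0$. Every $\sigma>0$ is then admissible.

With probability at least $1-e^{-\alpha m/3}\ge1-m^{-1/2}$, at least $p$ rows remain outside $J\sim\alpha$. The remaining submatrix has Gram determinant at least 1, so its smallest singular value is at least $\|A\|^{1-p}$. The least squares estimate shows that $\mathrm{Or}_\alpha\le2\sigma\sqrt m\,\|A\|^{p-1}$.

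Choose $\sigma$, of polynomial bit length, so that the bound of Theorem 3.1 is below $1/2$, and round $\widehat w$. ∎

**Example.** No $\ell_1$ decoder with weights chosen in advance has this property. Let $Z=[U,\,U+\varepsilon U']$, with generic rational $d\times2d$ matrices $U,U'$ and a very small generic rational $\varepsilon>0$. Let the columns of $A$ be an integer basis of $\mathrm{Ker}\,Z$. Then $m=4d$, $p=3d$, and every $p$ rows of $A$ are independent. Weighted $\ell_1$ decoding minimizes $\sum_ic_i|\nu'_i|$ subject to $Z\nu'=Z\nu$.

Given weights $c_i>0$, order the pairs $\{j,j+2d\}$ by total weight. If $\nu=e_{j+2d}-e_j$ for one of the $d$ heaviest pairs, then $Z\nu$ is $\varepsilon$ times a column of $U'$. This vector is a combination, with coefficients $O(\varepsilon)$, of the columns of $U$ from the $d$ lightest pairs. Hence $\nu$ is not a minimizer. When $s/\sqrt m\to\infty$, a random support contains such a pair with probability tending to one.

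**What is not proved.** Theorem 3.2 compares two different contamination rates, $\theta\le n^{-\gamma}$ and $2\alpha$. Near-minimaxity at the rate $\theta$ itself follows from Theorem 3.1 when erasures and the perturbation $u\in\mathcal U$ increase the nuisance-free minimax risk only moderately. We do not claim it in general. In the location model, for instance, our bound is of order $\sigma\sqrt{s/m}$ up to logarithms, whereas the median attains $\sigma(s/m+m^{-1/2})$.

The exponent $C(\gamma)$ and the threshold $n_0(\gamma)$ given by the proofs are large. Whether $n^{1-\gamma}$ can be replaced by $n/\mathrm{polylog}\,n$ remains open.

## A Proof of Proposition 2.3

For deterministic $a_i\in[0,a]$ and $t>0$, the exponential Markov inequality gives
$$\mathrm{Prob}\Big\{\sum_{i\in S}a_i>2\theta\sum_ia_i+at\Big\}\le e^{-t}.\tag{18}$$

**1°. Property (a).** A group with more than $k$ points contains a set of $k+1$ points which is connected in the $10k$-th power of the graph. The number of such sets is at most $n$ times a moderate factor. Each of them lies in $S$ with probability $\theta^{k+1}\le n^{-4}$. So (a) fails with probability at most $n^{-2}$.

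**2°. Property (b).** By (18), $\#S\le2s+2\ln n\le4s\ln n$ with probability at least $1-n^{-2}$. For $D\in\mathcal D$ put
$$a_i=\max\{\mathrm{Tr}(P_CP_D):\ i\in C\in\mathcal D,\ C\parallel D\},$$
with $a_i=0$ if there is no such $C$. Proposition 2.2 gives $a_i\le2k\delta^2$, and (7) gives $\sum_ia_i\le4k^2\Gamma$.

Apply (18) with $t=4\ln n$ and take a union bound. With probability at least $1-n^{-2}$, we have $\sum_{i\in S}a_i\le9k\delta^2\ln n=0.1\tau$ for all $D$. To get (b), charge each component which meets $S$ to one of its points in $S$.

**3°. Reformulation of (c).** Fix a $\langle\cdot,\cdot\rangle$-orthonormal basis in each $\mathbf R^D$, $D\in\mathcal D$. Let $\mathcal I$ be the set of pairs $\iota=(D,\varphi)$, where $\varphi$ is a basis vector of $\mathbf R^D$. Then $\#\mathcal I\le n^2$.

Let $\mathcal V\subset\mathbf R^{\mathcal I}$ consist of all vectors
$$u_{(D,\varphi)}=\sum_{C\parallel D}\langle\varphi,v_C\rangle,$$
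where $U$ is as in (c), $C$ runs over its components, $v\in\mathbf R^U$ and $[v]_U\le1$. The set $\mathcal V$ does not depend on $S$.

Put $\bar u_i=\max\{|u_{(D,\varphi)}|:i\in D\}$. The left-hand side in (c) is at most $2k\sum_{i\in S}\bar u_i^2$. So it suffices to prove that
$$\sup_{u\in\mathcal V}\sum_{i\in S}\bar u_i^2\le\frac{\eta^2}{2k}.\tag{19}$$

We first note that $\|u\|_2\le\Gamma_1$ on $\mathcal V$, with $\Gamma_1$ moderate. Indeed, $u_{(D,\varphi)}$ equals $\langle\varphi,v\rangle$ minus the terms with $C\nparallel D$. By (7) and Proposition 2.1(i), the numbers $\langle\varphi,v\rangle$ have sum of squares at most $\Gamma|v|^2\le\Gamma\Gamma_0$. The subtracted terms contribute a moderate amount, because each member of $\mathcal D$ is separated from all but moderately many members.

**4°. Shattering.** Let $\eta_1=5\sqrt\tau\ln n$, so that $\eta_1^2=2250k\ln^{-7}n$. We claim that for every $\mathcal J\subset\mathcal I$ there are signs $\varsigma_\iota$ with
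$$\sup_{u\in\mathcal V}\Big|\sum_{\iota\in\mathcal J}\varsigma_\iota u_\iota\Big|\le\eta_1\sqrt{\#\mathcal J}.\tag{20}$$

For $C\in\mathcal D$ put $g_C=\sum\varsigma_\iota P_C\varphi$, where the sum is over $\iota=(D,\varphi)\in\mathcal J$ with $D\parallel C$. Take the signs at random, and apply Hoeffding's inequality to the at most $n^2$ basis coordinates of the vectors $g_C$. For some choice of signs, $|g_C|^2\le5\ln n\sum|P_C\varphi|^2$ for all $C$, with the same range of summation.

Since $|P_C\varphi|^2\le\mathrm{Tr}(P_CP_D)$, the components of any $U$ as in (c) satisfy
$$\sum_C|g_C|^2\le5\ln n\sum_{(D,\varphi)\in\mathcal J}\tau\,\ell_D(U)\le\eta_1^2\,\#\mathcal J.$$
As $\sum_\iota\varsigma_\iota u_\iota=\sum_C\langle g_C,v_C\rangle$, (20) follows. In particular, $\|u\|_\infty\le\eta_1\le1$ on $\mathcal V$.

Recall that $\mathcal J$ is *$\lambda$-shattered* if there are levels $c_\iota$ such that, for every sign pattern $\varsigma$, some $u\in\mathcal V$ satisfies $\varsigma_\iota(u_\iota-c_\iota)\ge\lambda$ on $\mathcal J$. Applying this to the signs from (20) and to their opposites, we get $\#\mathcal J\le\eta_1^2/\lambda^2$.

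**5°. Covering.** We use the following bound of Alon, Ben-David, Cesa-Bianchi and Haussler [2, Lemma 3.5]. Let $0<\lambda\le1$ and $d\ge1$. If a set $\mathcal V\subset[-1,1]^{\mathcal I}$ does not $(\lambda/16)$-shatter any set of more than $d$ coordinates, then it contains a $(\lambda/2)$-net in $\|\cdot\|_\infty$ of log-cardinality at most $O(1)\,d\ln^2(2\#\mathcal I/\lambda)$.

Consider the levels $\lambda=2^{-j}\eta_1\ge1/n$, $j\ge0$. There are at most $2\ln n$ of them. By 4°, at each level there is a net of log-cardinality at most $O(1)\eta_1^2\lambda^{-2}\ln^2n$.

For a net point $u'$, the set $\{i:\bar u'_i\ge\lambda/2\}$ is deterministic and has at most $8k\Gamma_1^2/\lambda^2$ elements. It contains $\{i:\bar u_i\ge\lambda\}$ whenever $\|u-u'\|_\infty\le\lambda/2$.

Apply (18) to the indicators of these sets, with $t$ equal to the log-cardinality of the net plus $3\ln n$. Since $\theta k\Gamma_1^2\le\eta_1^2$, with probability at least $1-n^{-2}$ we have, at all levels,
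$$\#\{i\in S:\ \bar u_i\ge\lambda\}\le O(1)\,\eta_1^2\lambda^{-2}\ln^2n\qquad\forall u\in\mathcal V.$$
Every $\bar u_i\ge2/n$ lies between $\lambda$ and $2\lambda$ for one of the levels. Hence
$$\sum_{i\in S}\bar u_i^2\le O(1)\,\eta_1^2\ln^3n+4/n\le O(1)\,k\ln^{-4}n.$$
For $n\ge n_0(\gamma)$ this implies (19). The total probability of failure is at most $4n^{-2}\le1/n$. ∎
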